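# Learning Mixtures of Overlapping Gaussians: Matching Bounds on Samples and Time

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A mixture of Gaussians is often fitted because its components are thought to represent real sources. A good density estimate is then not enough, and the components themselves must be recovered. Dasgupta (1999) gave the first algorithm guaranteed to do this, for Gaussians with a common covariance and well-spaced centers. He noted that the cost must depend on how much the Gaussians overlap, and asked whether arbitrary, differing covariances could be handled.

Two extremes are now well understood. For $k$ spherical Gaussians, polynomially many samples suffice when the centers are $C\sqrt{\log k}$ standard deviations apart, and fail to suffice at separation $o(\sqrt{\log k})$ (Regev & Vijayaraghavan, 2017). For arbitrary Gaussians, polynomial time suffices for each fixed $k$ (Moitra & Valiant, 2010; Belkin & Sinha, 2010). Moitra and Valiant also showed that $e^{\Omega(k)}$ samples can be necessary, using components only $1/\mathrm{poly}(k)$ apart.

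Between these extremes lies the case of Gaussians which are plainly different from one another but overlap too much to be clustered. The published guarantees that we know for this case are at least exponential in $k$. Recent work gives refined rates as the separation tends to zero with $k$ fixed (Nguyen, Le, Rinaldo & Ho, 2026; arXiv:2612.46005).

This paper determines the dependence on $k$, up to a constant in the top exponent. Suppose the parameters are bounded by $B$ and separated by $1/B$, where $\ln k\le B\le k$. Then the number of samples needed is

$$\exp\exp\Theta\big(\sqrt{\ln k\,\ln B}\big),$$

apart from a factor nearly quadratic in the dimension. For polylogarithmic $B$ this is $\exp(k^{o(1)})$, yet larger than any quasi-polynomial. The excess is caused entirely by components with nearly the same center. If the centers are separated, quasi-polynomially many samples suffice, whatever the covariances in this range.

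We also give an algorithm whose running time has the same dependence on $k$. In high dimension it needs the covariances to have approximately the same trace.

## 2 Overview

### 2.1 Background

Write $\theta=(\mu,\Sigma)$ for the parameters of a Gaussian in $\mathbb R^n$, and put $\Delta(\theta,\theta')=|\mu-\mu'|+\|\Sigma-\Sigma'\|$. Vector norms are Euclidean and matrix norms are Frobenius.

**Definition** A mixture is *$B$-regular* if every component has $\Delta(\theta_j,(0,I))\le B$, and any two have $\Delta(\theta_j,\theta_l)\ge 1/B$. Its *crowding* is the largest number of its centers at distance less than $1/B$ from one of them.

Crowding 1 means that the centers are separated, while $k$ concentric Gaussians have crowding $k$. Two mixtures are *$\epsilon$-close* if their components can be matched so that weights differ by at most $\epsilon$ and parameters by $\Delta\le\epsilon$. For crowding at most $q$, all our bounds are expressed through

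$$L=\exp\sqrt{\ln B\,\ln(qB)}\ \ge B .$$

### 2.2 The problem of overlap

Where does this quantity come from? In dimension $m$ there are $B^{\Theta(m^2)}$ separated covariance matrices, but at most $D^m$ moments of degree below $D$. So $k$ separated Gaussians fit into dimension $m\approx\sqrt{\ln k/\ln B}$. There, a counting argument produces two mixtures whose moments nearly agree up to degree about $k^{1/m}$. Most of our work goes into showing that nothing worse can happen, in any dimension.

### 2.3 Dimensionality reduction

Dasgupta projected the data into $O(\log k)$ dimensions. This shrinks differences between parameters by a power of $n$, which we cannot afford. We instead *restrict a transform of the density* to a random complex subspace of dimension $O(\log k)$. Each Gaussian becomes the exponential of a quadratic, and distances between parameters are preserved up to factors independent of $n$.

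### 2.4 Isolating one Gaussian

The difference of two mixtures is now a signed sum of exponentials of quadratics. Such a sum cannot be small at a point where one term dwarfs the others. This idea underlies the identifiability theorem of Teicher (1963). The question is how far from the origin we must travel to find such a point.

We travel in two stages. The first runs at 45 degrees to the real space. In that direction a real quadratic form contributes only a phase, so we can select a group of nearly concentric components while ignoring their covariances. The second stage repeatedly zooms in on a random point. Each zoom confines the surviving quadratics to fewer variables, until one is left.

### 2.5 The algorithm

1. Estimate the low-degree moments of the data, and project them into $O(\log k)$ dimensions.
2. Keep a list of estimated components, initially empty. Try adding or replacing one entry at a time. Accept a change only if the residual *certifies* an improved error bound for that entry. Stop when no change is accepted.
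3. Repeat with each pair of original coordinates appended to the projection, and read off the high-dimensional parameters.

### 2.6 The main results

Assume throughout that $k\ge2$, $1\le q\le k$, $B\ge\max\{2,\ln k\}$ and $0<\epsilon<1$. Let $\mathcal M$ be the class of $B$-regular mixtures of at most $k$ Gaussians in $\mathbb R^n$, with crowding at most $q$ and weights at least $w_{min}$. The letter $C$ denotes absolute constants.

**Theorem 1** Any two mixtures in $\mathcal M$ within total variation distance $\epsilon w_{min}\exp(-L^C)$ are $\epsilon$-close. Consequently an $\epsilon$-close estimate of any $P\in\mathcal M$ can be found, with probability $0.9$, from
$$\tilde O\!\left(\frac{n^2}{\epsilon^2w_{min}^2}\right)\exp(L^C)$$
samples.

**Theorem 2** If in addition $|\operatorname{tr}\Sigma_j-n|\le B$ for all $j$, then the algorithm above finds such an estimate, with probability $0.9$, using $(2n/\epsilon w_{min})^{L^C}$ samples and arithmetic operations.

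**Theorem 3** Let $C\le B\le k$ and $n\ge8\sqrt{\ln k}$. Then $\mathcal M$ contains two uniformly weighted mixtures, both meeting the trace condition, whose total variation distance is at most $\exp(-L^{1/14})$. Yet one has a component at distance at least $1/B$ from every component of the other. Hence accuracy $\epsilon<1/(2B)$ requires $\Omega(\exp(L^{1/14}))$ samples.

The trace condition becomes automatic if $B$ is replaced by $B\sqrt n$. When $q=k$ and $B=\ln k$, the hard mixtures have separation 1 and all covariance eigenvalues in $[3/4,5/4]$.

## 3 Isolating a quadratic

### 3.1 Notation

A *quadratic* is a function $Q(v)=\alpha+b^Tv+v^TMv$ of a complex vector, with complex coefficients. The symmetric matrix $M$ is called its *matrix*.

| Symbol | Meaning |
|---|---|
| $\Vert Q\Vert_0$ | $\lvert b\rvert+\Vert M\Vert$ |
| $\Vert Q\Vert$ | $\lvert\alpha\rvert+\Vert Q\Vert_0$ |
| $[Q]$ | $\lvert\alpha+\operatorname{tr}M\rvert+\Vert Q\Vert_0$ |
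| $\mathrm i$ | $\sqrt{-1}$ |
| $\gamma$ | The measure $N(0,I)$ |
| $\Vert f\Vert_p$, $p\ge1$ | Norm in $L^p(\gamma)$ |

Translating the argument by $z$ multiplies $\|Q\|$ and $[Q]$ by at most $C(1+|z|)^2$. It changes $\|Q\|_0$ by a factor of at most $C(1+|z|)$ in either direction. Gradients of real functions on $\mathbb C^d$ are taken in $\mathbb R^{2d}$. A standard complex Gaussian has expected squared modulus 1.

### 3.2 Contact points

Fix finitely many quadratics $Q_j$ on $\mathbb C^d$, with real parts $u_j$ and matrices $M_j$. Suppose the matrices differ pairwise by at most $K$, where $K\ge1$.

**Definition** A point $p$ is a *$K$-contact point for $l$* if $u_j(p+h)\le u_l(p+h)+K|h|^2$ for all $j$ and $h$. The *depth* of $j$ at this point is $u_l(p)-u_j(p)\ge0$.

**Lemma 1 (Depth controls slope)** If $j$ has depth $D$ at such a point and $\psi=u_j-u_l$, then $|\nabla\psi(p)|^2\le8KD$, and $\psi(p+h)\le-D/2+5K|h|^2$ for all $h$.

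*Proof.* The second-order part of $\psi$ is at most $K|h|^2$ in absolute value. So contact gives $\nabla\psi(p)\cdot h\le D+2K|h|^2$ for all $h$, which is the first claim. The second follows from $\sqrt{8KD}\,|h|\le D/2+4K|h|^2$. ▮

The next lemma is the heart of the paper. Touching a function by paraboloids is the Alexandrov–Bakelman–Pucci method (see Caffarelli & Cabré, 1995). The observation that a set is thin if its differences lie in a quadratic cone goes back to Minty (1962).

**Lemma 2 (One zoom)** Let $\lambda\ge\max\{100,d,5K\}$. Suppose that for some index $o$, point $p$ and radius $r$,
$$u_j(p+h)\le u_o(p+h)+K(r^2+|h|^2)\quad\text{for all }j,h.$$
Suppose also that at most $N$ indices attain $\max_ju_j$ anywhere within $5r$ of $p$. For an integer $m\ge1$, put $\eta=rN^{-1/m}\lambda^{-C_1m}$, where $C_1$ is a large absolute constant.

Then within $5r$ of $p$ there is a $5K$-contact point, for some $l$, with the following property. The columns of all the matrices $M_j-M_l$, for $j$ of depth at most $\eta^2$, lie within $1/\lambda$ of a single complex subspace of dimension less than $m$.

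*Proof.* Write $K'=5K$. Draw $y$ from the spherical Gaussian on $\mathbb R^{2d}$ with mean $p$ and $\mathbf E|y-p|^2=r^2$. Each function
$$u_j(v)-u_o(v)-4K|v-y|^2$$
is a strictly concave quadratic. Let $p_j(y)$ be its maximizer, let $l$ be an index with the largest maximum, and set $p'=p_l(y)$.

The function for $l$ drops by at most $K'|h|^2$ at $p'+h$, so $p'$ is a $K'$-contact point for $l$. Its maximum is at least 0, the value of the function for $o$ at $y$. The hypothesis therefore gives $2|p'-y|\le r+|p'-p|$. Hence $|p'-p|\le r+2|y-p|$, which is at most $5r$ with probability at least $3/4$.

Call a $K'$-contact point *rich* if, among the columns in the statement, there are $m$ which are each at distance at least $1/\lambda$ from the span of the other $m-1$.

A point which is not rich has the required subspace. This is clear if the columns span fewer than $m$ dimensions. Otherwise choose $m$ columns of largest volume. One of them is within $1/\lambda$ of the span of the rest, and by maximality so is every column.

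It thus suffices to show, for each fixed $l$, that $p_l(y)$ is a rich contact point for $l$ with probability at most $1/(4N)$. We may assume $m\le d$.

(a) *A rich point constrains all other contact points.* Let $v$ and $v+h$ be $K'$-contact points for $l$, and let $j$ have depth at most $\eta^2$ at $v$. Put $\psi=u_j-u_l$ and $M=M_j-M_l$. Lemma 1 at $v$ gives
$$\psi(v+h)\ge\operatorname{Re}h^TMh-\eta^2-\sqrt{8K'}\,\eta|h|,\qquad|\nabla\psi(v+h)|^2\ge2|Mh|^2-8K'\eta^2.$$
Lemma 1 at $v+h$ gives $\psi(v+h)+|\nabla\psi(v+h)|^2/8K'\le0$. Together these yield
$$\operatorname{Re}h^TMh+\frac{|Mh|^2}{4K'}\le2\eta^2+\sqrt{8K'}\,\eta|h|.\tag{1}$$
For rich $v$, fix a choice of $m$ columns which make it rich. Let $R_v(h)$ be the average of the left side of (1) over the $m$ matrices supplying them. This real quadratic form also obeys (1), and $|R_v(h)|\le\lambda|h|^2$.

(b) *The form is positive on a random subspace.* Let $\Xi$ be a $d\times m$ standard complex Gaussian matrix. Let $\Theta:\mathbb R^m\to\mathbb R^{2m}=\mathbb C^m$ have independent entries uniform in $[-1,1]$. The range $V$ of $\Xi\Theta$ almost surely has real dimension $m$. Say that $v$ *sees* $V$ if $R_v(h)\ge\lambda^{-C}|h|^2$ on $V$. We claim that each rich $v$ sees $V$ with probability at least $\lambda^{-O(m^2)}$.

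Let $H$ have the $m$ chosen columns as its rows. Its least singular value is at least $1/(\lambda\sqrt m)$. Since the matrices are symmetric,
$$R_v(h)+R_v(\mathrm ih)\ge|Hh|^2/(2K'm).$$
Now $H\Xi=(HH^*)^{1/2}\Xi'$, with $\Xi'$ an $m\times m$ standard complex Gaussian matrix. With probability at least $3/4$, each row of $\Xi'$ is at distance at least $1/(2\sqrt m)$ from the span of the others, and so its least singular value is at least $1/(2m)$. Also $\|\Xi\|^2\le4dm$ with probability at least $3/4$.

When both events occur, the form $R'(\xi)=R_v(\Xi\xi)$ has norm $\lambda^{O(1)}$ and satisfies $R'(\xi)+R'(\mathrm i\xi)\ge2\tau|\xi|^2$, with $\tau=\lambda^{-O(1)}$. It must have $m$ eigenvalues which are at least $\tau$. Otherwise the eigenvectors with smaller eigenvalues would span a real subspace of dimension more than $m$, and this would contain both $\xi$ and $\mathrm i\xi$ for some $\xi\ne0$.

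Let $\Theta_0$ have $m$ such orthonormal eigenvectors as columns. If every entry of $\Theta$ is within a suitable $\lambda^{-O(1)}$ of that of $\Theta_0$, then $v$ sees $V$. There are $2m^2$ entries, so the claim follows.

(c) *Few points see any one subspace.* Fix $V$, and let $Z$ be the set of rich contact points for $l$ which see it. By (1), $Z$ meets each translate of $V$ in a set of diameter at most $\lambda^{O(1)}\eta$.

The relation $y=p_l-\nabla(u_l-u_o)(p_l)/8K$ is affine, with linear part within $1/4$ of the identity in operator norm. So $p_l(y)$ is Gaussian with covariance at least $(r^2/4d)I$. It is therefore the sum of a spherical Gaussian on $V$, of variance $r^2/4d$, and an independent vector. Conditioning on that vector gives
$$\mathbf P(p_l(y)\in Z)\le(\lambda^{O(1)}\eta/r)^m.$$
Average over $V$ and use (b). The probability that $p_l(y)$ is a rich contact point for $l$ is at most $\lambda^{O(m^2)}(\eta/r)^m$, which is at most $1/(4N)$ for large $C_1$. ▮

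### 3.3 Zooming in

**Lemma 3 (Isolation)** Consider $N$ quadratics on $\mathbb C^d$, and let $\lambda\ge\max\{100,d,\ln N\}$. Suppose that

- their matrices differ pairwise by at most $\lambda$;
- no three of the matrices are pairwise closer than $1/\lambda$;
- for some $o$, $u_j(v)\le u_o(v)+\lambda(1+|v|^2)$ for all $j,v$.

Then for every $W\ge1$ there is a $\lambda^4$-contact point $p$, for some $l$, with
$$|p|\le\sqrt W\exp\big(C\sqrt{\ln\lambda\,\ln(N\lambda)}\big),$$
at which every $j$ with $\|M_j-M_l\|\ge1/\lambda$ has depth at least $W$.

*Proof.* Let $m_0=2^J$ be the least power of two with $m_0^2\ge\ln(N\lambda)/\ln\lambda$. Then $m_0\le\sqrt\lambda$. For $a=0,\dots,J$ we apply Lemma 2 with $m_a=m_0/2^a$, $K_a=5^a\lambda$, $N_a=\lambda^{24m_a^2}$, a radius $r_a$, and $\lambda^4$ in place of $\lambda$. The first application is at the origin with $r_0\ge1$. Each later one is at the contact point just found.

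We must check the bound $N_{a+1}$. After step $a$, let $\Pi$ be the orthogonal projection onto the subspace obtained. For $j$ of depth at most $\eta_a^2$, the symmetry of $M=M_j-M_l$ gives
$$\|M-\Pi M\Pi^T\|\le2\sqrt d/\lambda^4\le1/(4\lambda).$$
The matrices $\Pi M\Pi^T$ lie in a ball of radius $\lambda$ and real dimension at most $2(m_a-1)^2$. Cover this ball by $(17\lambda^2)^{2(m_a-1)^2}$ balls of radius $1/(8\lambda)$. Each accounts for at most two indices. So at most $\lambda^{6m_a^2}=N_{a+1}$ indices have depth at most $\eta_a^2$.

Put $r_{a+1}=\eta_a/(16\sqrt{K_{a+1}})$. By Lemma 1, no deeper index attains the maximum within $5r_{a+1}$ of the new point. The next step can therefore proceed.

Step $a$ shrinks the radius by a factor $\lambda^{O(m_a)}$. Thus $r_0=\sqrt W\lambda^{Cm_0}$ ensures $\eta_J^2\ge W$, and the total distance travelled is at most $10r_0$. In the last step the subspace is $\{0\}$, so every $j$ of depth at most $W$ has $\|M_j-M_l\|\le\sqrt d/\lambda^4<1/\lambda$. ▮

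## 4 General Gaussians

### 4.1 Notation

We may assume that $B$ exceeds an absolute constant, fixed after all the exponents below. Enlarging $B$ to this constant changes $L$ only by a constant power. Note that $\ln k$ and $\ln L$ are both $O(B)$.

Fix $P,P'\in\mathcal M$, and let $c$ range over the components of both. Components $c,c'$ from different mixtures are *partners* if their distance $\Delta_c$ is less than $1/(2B)$. Each component has at most one partner. A *block* is a pair of partners, or a single component without one.

**Definition** The *error* of $c$ is $e_c=(w_c-w_{c'})_++\min(w_c,w_{c'})\Delta_c$ if it has a partner, and $e_c=w_c$ otherwise. The largest error is $e_{max}$.

We assume $e_{max}>0$, and leave components with zero error out of all comparisons of logarithms. For partners with weights $w,w'$, and complex numbers $\phi,\phi'$,
$$we^\phi-w'e^{\phi'}=(w-w')_+e^\phi-(w'-w)_+e^{\phi'}+\min(w,w')(e^\phi-e^{\phi'}).\tag{2}$$
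Also $|e^\phi-e^{\phi'}|\le|\phi-\phi'|(|e^\phi|+|e^{\phi'}|)$. So if $|\phi-\phi'|\le U\Delta_c$ with $U\ge1$, then
$$|we^\phi-w'e^{\phi'}|\le U\big(e_c|e^\phi|+e_{c'}|e^{\phi'}|\big).\tag{3}$$

### 4.2 A transform of the mixture

For complex $|\rho|\le4/B$, put $A=\Sigma-I$ and $S=(I+\rho^2A)^{-1}$, and define
$$g_\theta^\rho(z)=-\tfrac12\operatorname{tr}\log(I+\rho^2A)+\tfrac12z^Tz-\tfrac12(z-\rho\mu)^TS(z-\rho\mu).$$
For real $\rho$, $e^{g_\theta^\rho}$ is the density relative to $\gamma$ of $\rho X+\sqrt{1-\rho^2}\,Y$, where $X\sim N(\mu,\Sigma)$ and $Y\sim\gamma$ are independent. Let
$$F^\rho=\sum_c\pm w_c\,e^{g_c^\rho},$$
with plus signs for $P$ and minus signs for $P'$. When the superscript is omitted, $\rho$ equals $\rho_0=(1+\mathrm i)/B$.

We use standard facts about Hermite polynomials and hypercontractivity, for which see Janson (1997).

**Lemma 4 (Properties of the transform)**

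(a) $[g^\rho_\theta]\le C$ and $[g^\rho_\theta-g^\rho_{\theta'}]\le C\Delta(\theta,\theta')$.

(b) The matrices of $g_\theta$ and $g_{\theta'}$ differ by at least $\|\Sigma-\Sigma'\|/4B^2$. Also $\|g_\theta-g_{\theta'}\|_0\ge\Delta(\theta,\theta')/CB^2$.

(c) $F^\rho(z)=\sum_D\rho^Df_D(z)$ for $|\rho|<4/B$, where $f_D$ is a polynomial of degree at most $D$. Moreover
$$\|f_D\|_2\le B^D\|F^{1/B}\|_2,\qquad\|F^{1/B}\|_2^3\le Ck^2e_{max}^2\,d_{TV}(P,P').$$

*Proof.* The coefficients of $g^\rho_\theta$ are $M=(I-S)/2$, $b=S\rho\mu$, and
$$\alpha+\operatorname{tr}M=\tfrac12\operatorname{tr}\big(I-S-\log(I+\rho^2A)\big)-\tfrac12\rho^2\mu^TS\mu.$$
The matrix inside the trace is a power series in $\rho^2A$ which starts at degree two. Since $\|\rho^2A\|\le16/B$ and $|\rho\mu|\le4$, part (a) follows term by term.

For (b), use $\rho^2(A'-A)=S^{-1}(S-S')S'^{-1}$ and $\rho\mu=S^{-1}b$. The operator norm of $S^{-1}$ is at most 2.

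For (c), the map $\rho\mapsto F^\rho$ is holomorphic into $L^2(\gamma)$. For real $\rho$, its Hermite component of degree $D$ is $\rho^D$ times a fixed polynomial. This identifies the Taylor coefficients and gives the first inequality.

At $\rho=1/B$, adding noise cannot increase total variation, so $\|F^\rho\|_1\le2d_{TV}(P,P')$. Also $\|e^{g_c^\rho}\|_8\le C$ and $\|g_c^\rho-g_{c'}^\rho\|_8\le C\Delta_c$, so (2) gives $\|F^\rho\|_4\le Cke_{max}$. Finally, $\|F^\rho\|_2^3\le\|F^\rho\|_1\|F^\rho\|_4^2$ by Hölder's inequality. ▮

The reason for choosing $\rho_0$ is the following identity. Fix $t\ge2$, and write
$$\nu_c=\frac{\mu_c}B,\qquad a_c=\frac{2A_c}{B^2},\qquad\Omega(z)=\frac{|\operatorname{Re}z|^2}2+\frac{|\operatorname{Im}z|^2}{2t}.$$

**Lemma 5 (Centers become far apart)** There are numbers $\ell_c\in[\ln e_c-1,\ \ln e_c+t]$ and real-affine maps $r_c:\mathbb C^n\to\mathbb R^n$ such that
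$$\ln|e_ce^{g_c(z)}|-\Omega(z)=\ell_c-\frac{|\operatorname{Im}z+t\nu_c|^2}{2t}-\frac{r_c(z)^T(I+a_c^2)r_c(z)}2.\tag{4}$$
The second-order part of the right side lies between $-|z|^2$ and $0$. Its maximum $\ell_c$ is attained at a point $z_c$ with $|z_c|\le2t$. For any component $o$, the complex gradient of $g_c-g_o$ at $z_o$ has norm at most $2+2|r_c(z_o)|$.

*Proof.* Drop the subscript. Here $S=(I+\mathrm ia)^{-1}$. Put $\zeta=z-(1+\mathrm i)\nu$, $\beta=\operatorname{Im}\zeta$ and $r=(I+a^2)^{-1}(\operatorname{Re}\zeta+a\beta)$. Then $\zeta=(I+\mathrm ia)\mathrm i\beta+(I+a^2)r$, and so
$$S\zeta=\mathrm i\beta+(I-\mathrm ia)r,\qquad\operatorname{Re}\zeta^TS\zeta=r^T(I+a^2)r-|\beta|^2.$$
Substitute $\beta=\operatorname{Im}z-\nu$ and complete the square. This gives (4), with
$$\ell_c=\ln e_c+\tfrac{t+1}2|\nu|^2-\tfrac14\ln\det(I+a^2).$$
The maximum is at $z_c=\nu+(t+1)a\nu-\mathrm it\nu$. The gradient of $g_c$ is $z-S\zeta$, so that of $g_c-g_o$ at $z_o$ is $\mathrm i(\nu_c-\nu_o)-(I-\mathrm ia_c)r_c(z_o)$. ▮

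### 4.3 Reducing dimension

Let $d=\lceil C\ln k\rceil$. Draw $x\sim\gamma$ and an independent $n\times d$ standard complex Gaussian matrix $\Gamma$. For a function $g$ on $\mathbb C^n$, write $g^*(v)=g(x+\Gamma v)$.

**Lemma 6 (Dimensionality reduction)** Let $g$ be a quadratic with matrix $M$.

(a) For $p\ge2$, $(\mathbf E\|g^*\|^p)^{1/p}\le Cpd\,[g]$.

(b) With probability at least $1-(10k)^{-3}$,
$$\|g^*\|\le B^3[g],\qquad\|M\|\le\|\Gamma^TM\Gamma\|\le B^3\|M\|,\qquad\|g^*\|_0\ge\|g\|_0/B^4.$$

(c) For any polynomial $f$ of degree at most $D$, any $z\in\mathbb C^n$ and any $s>0$,
$$\mathbf E\max_{|v|\le s}|f(z+x+\Gamma v)|\le2^d(1+|z|)^D(1+2s)^D\|f\|_2.$$

*Proof.* The coefficients of $g^*$ are $g(x)$, $\Gamma^T(b+2Mx)$ and $\Gamma^TM\Gamma$. Each entry has second moment at most $C[g]^2$. No trace appears in the last matrix, because the square of a complex Gaussian has mean zero. Hypercontractivity gives (a), and Markov's inequality with $p=C\ln k$ gives the upper bounds in (b).

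The diagonal entries of $\Gamma^TM\Gamma$ are independent, with second moment $2\|M\|^2$. By the Paley–Zygmund inequality, each has modulus at least $\|M\|$ with constant probability. So one of them does, except with probability $e^{-d/C}$. In the same way $|\Gamma^Tb|\ge|b|/2$. Since also $|2\Gamma^TMx|\le B^3\|M\|$, we obtain
$$\|g^*\|_0\ge\max\{\|M\|,\ |b|/2-B^3\|M\|\},$$
which completes (b).

For (c), expansion in Hermite polynomials gives $\sum_{|\beta|=j}\|\partial^\beta f\|_2^2/\beta!\le\binom Dj\|f\|_2^2$. Taylor's formula and Cauchy–Schwarz then show that translation by $z$ multiplies $\|f\|_2$ by at most $(1+|z|)^D$. Taylor's formula and the orthogonality of complex Gaussian monomials show that $\mathbf E|f^*(v)|^2\le(1+|v|^2)^D\|f\|_2^2$. Lastly, $|f^*|^2$ is subharmonic, so its maximum on $|v|\le s$ is at most $4^d$ times its average on $|v|\le2s$. ▮

### 4.4 Ruling out cancellation

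Suppose each component $c$ is assigned a quadratic $\phi_c$ on $\mathbb C^d$, and put $E_c=e_c|e^{\phi_c}|$. Fix a component $o$ with $e_o>0$, and call $c$ *far* if $|\mu_c-\mu_o|>1/(8B)$.

**Lemma 7 (One block dominates)** Let $\max\{d,B^2\}\le\lambda\le B^{O(1)}$. Suppose that

(i) the matrices of the $\phi_c$ differ pairwise by at most $\lambda$, and by at least $1/\lambda$ whenever the covariances differ by at least $1/(4B)$;

(ii) $\ln E_c(v)\le\ln E_o(v)+\lambda(1+|v|^2)-(t/\lambda)\mathbf 1(c\text{ is far})$ for all $c,v$.

There is a constant $C_2$, depending only on the exponent in $\lambda$, such that the following hold when $W\ge1$ and $t\ge WL^{3C_2}$.

(a) There are a component $l$ and a point $|p|\le\sqrt WL^{C_2}$ such that, for all $h$,
$$\ln E_c(p+h)\le\ln E_l(p+h)+B^{C_2}|h|^2-W$$
for every $c$ outside the block of $l$. The same inequality without the $-W$ holds for $c=o$.

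(b) Let $W=B^2$, and suppose all partners satisfy $\|\phi_c-\phi_{c'}\|\le L^{O(1)}\Delta_c$ and $\|\phi_c-\phi_{c'}\|_0\ge L^{-O(1)}\Delta_c$. Then some $|v|\le2BL^{C_2}$ has
$$\Big|\sum_c\pm w_ce^{\phi_c(v)}\Big|\ge e^{-B^2}E_o(v).$$

*Proof.* There are $O(q)$ components which are not far. If two of them are not partners, their covariances differ by at least $1/(4B)$. So Lemma 3 applies to these components, and we use it with $2W$ in place of $W$. Together with Lemma 1, this gives (a) for them.

For far $c$, combine (ii) with the inequality for $o$, using $|p+h|^2\le2|p|^2+2|h|^2$ and the lower bound on $t$. This proves (a).

For (b), choose $U=L^{O(1)}$, at least $B^{C_2}$ and $6\sqrt d$, so that the hypotheses on partners hold with factors $U$ and $1/U$ after the origin is moved to $p$. We claim that at some $v$ within $1/U$ of $p$, the block of $l$ contributes at least $E_l(v)/20U^5$ in modulus.

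This is clear if $l$ has no partner. Otherwise let the weights of $l,l'$ be $w,w'$, and put $\delta=\phi_{l'}-\phi_l$ and $\Delta=\Delta_l$. A complex symmetric matrix has $\max_{|\xi|=1}|\xi^TM\xi|\ge\|M\|/\sqrt d$. So along some unit vector $\xi$,
$$\delta(p+\tau\xi)=\delta_0+\delta_1\tau+\delta_2\tau^2,\qquad|\delta_1|+|\delta_2|\ge\frac{\Delta}{2\sqrt d\,U},\qquad\sum_j|\delta_j|\le U\Delta.$$
Let $H$ be the maximum of $|w-w'e^\delta|$ over complex $|\tau|\le1/U$. Cauchy's estimates give
$$w'|e^{\delta_0}|\,|\delta_1|\le UH,\qquad w'|e^{\delta_0}|\,|\delta_2+\delta_1^2/2|\le U^2H.$$
Hence $w'|e^{\delta_0}|\Delta\le U^4H$. Since $w\le H+w'|e^{\delta_0}|$, also $w\Delta\le2U^4H$.

Now apply (2) with $\phi=0$ and $\phi'=\delta_0$. Its last term has modulus at most $3U^5H$, and one of the other two terms vanishes. So $(w-w')_+\le4U^5H$, and therefore $e_l\le6U^5H$. The claim holds at the point where $H$ is attained.

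At this point the other blocks contribute at most $CkUe^{-B^2}E_l(v)$, by (3) and (a). Also $E_o(v)\le3E_l(v)$. Since $\ln(kU)=O(B)$, part (b) follows. ▮

### 4.5 Returning to the original space

*Proof of Theorem 1.* Take $\lambda=B^7$, and take $t=L^{O(1)}$ as large as Lemma 7(b) requires. Let $o$ maximize $\ell_c$, so that $e_o\ge e_{max}e^{-t-1}$. Put
$$G_c^\rho(z)=g_c^\rho(z_o+z),\qquad\phi_c=(G_c^{\rho_0})^*.$$
None of the $G_c^\rho$ depends on $x$ or $\Gamma$.

Apply Lemma 6(b) to all pairwise differences of the $G_c^{\rho_0}$. With Lemma 4, this gives condition (i) of Lemma 7 and the conditions on partners.

For (ii), write $G_c^{\rho_0}-G_o^{\rho_0}=\alpha+b^Tz+z^TMz$, and apply Lemma 6(b) to $b^Tz$ and to $z^TMz-\operatorname{tr}M$. We have $\|M\|\le1$. We also have $|\operatorname{Re}\operatorname{tr}M|\le1$, because $\operatorname{Re}(I-S)=a^2(I+a^2)^{-1}$. Writing $r=|r_c(z_o)|$, Lemma 5 gives
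$$\ln\frac{E_c(v)}{E_o(v)}\le-\frac t2|\nu_c-\nu_o|^2-\frac{r^2}2+B^3(2+2r)(1+|v|)+1+B^3(1+|v|)^2.$$
Maximizing over $r$ yields (ii).

We also need bounds uniform in $\rho$. By Cauchy's formula, the maximum of $\|(G_c^\rho)^*\|$ on $|\rho|\le3/B$ is at most four times its average on $|\rho|=4/B$. The same holds for differences between partners. So Lemmas 4(a) and 6(a), with $p=C\ln k$, show that with probability $0.9$,
$$\|(G_c^\rho)^*\|\le L^{O(1)},\qquad\|(G_c^\rho-G_{c'}^\rho)^*\|\le L^{O(1)}\Delta_c\tag{5}$$
for all $c$ and all $|\rho|\le3/B$.

When all these events occur, Lemma 7(b) supplies a point $z=z_o+x+\Gamma v$, with $|v|\le L^{O(1)}$, at which
$$|F(z)|\ge e_{max}\exp(-L^{O(1)}).$$
By (3) and (5), $|F^\rho(z)|\le e_{max}\exp(L^{O(1)})$ on $|\rho|=3/B$. This radius exceeds $2|\rho_0|$, so
$$\Big|F(z)-\sum_{j\le D}\rho_0^jf_j(z)\Big|\le2^{-D}e_{max}\exp(L^{O(1)}).\tag{6}$$
For a suitable fixed $D=L^{O(1)}$, the right side is less than half our lower bound on $|F(z)|$.

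Lemmas 4(c) and 6(c) show that with probability $0.9$, the truncated sum is at most $\exp(L^{O(1)})\|F^{1/B}\|_2$, whichever $v$ was chosen. Some pair $x,\Gamma$ satisfies all the events above. Therefore $\|F^{1/B}\|_2\ge e_{max}\exp(-L^{O(1)})$, and Lemma 4(c) gives
$$e_{max}\le\exp(L^C)\,d_{TV}(P,P').$$
If $e_{max}\le\epsilon w_{min}$, then every component has a partner and the mixtures are $\epsilon$-close.

Finally, Ashtiani et al. (2020) show that any mixture of $k$ Gaussians in $\mathbb R^n$ can be learned within total variation $\eta$, with probability $0.9$, from $\tilde O(kn^2/\eta^2)$ samples. Take $2\eta=\epsilon w_{min}\exp(-L^C)$, and output any member of $\mathcal M$ within $\eta$ of their estimate. ▮

## 5 Finding the Gaussians

### 5.1 Observable errors

For now assume that $n\le B$ and that $P$ is $(B/3)$-regular. The role of $P'$ is played by a $B$-regular *list* of at most $k+1$ weighted Gaussians, with weights in $(0,1]$ and crowding $O(q)$. Its weights need not sum to one, since Lemmas 4(a), 4(b), 5 and 7 do not use this.

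No further reduction of dimension is needed. For any $|z|\le8t$, the quadratics $\phi_c(v)=g_c(z+v)$ satisfy condition (i) of Lemma 7 with $\lambda\ge B^5$, and the conditions on partners, by Lemma 4.

For $|y|\le3t$ define
$$R_\theta(y)=\max_z\{\operatorname{Re}g_\theta(z)-\Omega(z)-K|z-y|^2\},\qquad\mathcal E(y)=\max_c\{\ln e_c+R_c(y)\},$$
$$\mathcal O(y)=\max_{|z|\le8t}\{\ln|F(z)|-\Omega(z)-K|z-y|^2\}.$$
The function $\mathcal E$ describes the unknown errors, while $\mathcal O$ can be observed. Put $\ell=\max_c\ell_c=\max_y\mathcal E(y)$ and $\ell^-=\ell-t/B^6$.

**Lemma 8** One can choose $K=B^{O(1)}$, then $T=L^{O(1)}$ with $T\ge B^2$, and then $t=L^{O(1)}$, so that for every list:

(a) $\mathcal O(y)\le\mathcal E(y)+T$ always, and $\mathcal O(y)\ge\mathcal E(y)-T$ whenever $\mathcal E(y)\ge\ell^-$.

(b) There are $y$ and $l$ for which $\ln e_l+R_l(y)-20T$ is at least $\ell^-$, and at least $\ln e_c+R_c(y)$ for every $c$ outside the block of $l$.

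*Proof.* Write $\Phi_c(z)$ for the function in (4). We begin with (b). Let $o$ maximize $\ell_c$. By Lemma 5, the quadratics $g_c(z_o+v)$ satisfy (ii) with $\lambda=B^5$. Let $K=B^{C_2}$ be the resulting constant of Lemma 7, which does not depend on $W$.

Apply Lemma 7(a) with $W=20T$, and put $z=z_o+p$. Then $\Phi_l(z)\ge\Phi_o(z)\ge\ell-|p|^2$. Since $\Phi_l\le\ell$ everywhere, $|\nabla\Phi_l(z)|\le2|p|$.

Set $y=z-\nabla\Phi_l(z)/2K$. The function $\Phi_l-K|\cdot-y|^2$ peaks at $z$, with value at least $\ell-2|p|^2$, and it drops by at least $K|h|^2$ at $z+h$. So (b) follows from Lemma 7(a) once $t$ is large enough.

The first half of (a) follows from (3). For the second, let $\mathcal E(y)$ be attained by a component $o$ at a point $z$. Concavity gives $|z-z_o|\le|y-z_o|$, so $|z|\le7t$. Moreover $z$ is a $2K$-contact point for $o$ among the functions $\ln|e_ce^{g_c}|$.

Since $\Phi_o(z)\ge\ell^-$, identity (4) gives $|\operatorname{Im}z+t\nu_o|\le2t/B^3$. A far component then has $|\operatorname{Im}z+t\nu_c|\ge t/10B^2$, so by (4) its depth is at least $t/B^5$. Lemma 1 now gives (ii), with $\lambda=KB^6$, for the quadratics $g_c(z+v)$.

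Lemma 7(b) supplies a point within some $s=L^{O(1)}$ of $z$, and evaluating there shows that $\mathcal O(y)\ge\mathcal E(y)-2Ks^2-B^2$. The value of $s$ does not depend on $t$. Take $T=2Ks^2+B^2$. ▮

### 5.2 Certified improvement

**Lemma 9** Let $0<e_0\le1/2$. Suppose the Hermite moments of $P$ up to degree $L^C$ are known within $e_0\exp(-L^{C'})$. Then a list with $e_{max}<e_0$ can be found in $(1/e_0)^{L^{O(1)}}$ operations.

*Proof.* Put $\xi=e_0e^{-3t}$. By the truncation argument of (6), the given moments determine $F$ on $|z|\le8t$ within $\xi/2+e_{max}e^{-3t}$, for any list.

Restrict $y$, $z$ and all candidate weights and parameters to grids of mesh $\xi\exp(-L^{O(1)})$. These grids have dimension $O(n^2)$, so they can be searched in the allotted time. Let $\tilde{\mathcal O}$ be $\mathcal O$ computed on the grid, with $\xi$ added to the computed value of $|F|$. Since $\ell\ge\ln e_{max}-1$, Lemma 8(a) gives
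$$\tilde{\mathcal O}(y)\le\max\{\mathcal E(y),\ell^-,\ln\xi\}+2T,\qquad\tilde{\mathcal O}(y)\ge\mathcal E(y)-2T\ \text{ if }\mathcal E(y)\ge\ell^-.$$
Thus the computable function $\bar{\mathcal E}(y)=\max\{\tilde{\mathcal O}(y),\ \max\tilde{\mathcal O}-t/B^6\}+3T$ satisfies
$$\mathcal E(y)\le\bar{\mathcal E}(y)\le\max\{\mathcal E(y),\ell^-,\ln\xi\}+5T.\tag{7}$$

A *move* inserts a grid candidate $(w,\theta)$ into the list and removes the entry within distance $1/B$ of it, if there is one. Its *certificate*, computed from the new list, is
$$\kappa=\min_y\{\bar{\mathcal E}(y)-R_\theta(y)\}.$$
The move is accepted if $\kappa\le\ln w-T$, and if $\kappa$ is at least 1 below the stored certificate of any entry removed. Starting from the empty list, we make accepted moves until none remains.

*Accepted moves are sound.* By (7), the candidate's error is at most $e^\kappa\le we^{-T}$. So it has a partner in $P$, of weight at least $w/2$, within distance $2e^{-T}$. At this distance the two functions $R$ differ by at most 1, so the partner's error is at most $e^{\kappa+1}$.

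Hence the entries stay very close to distinct components of $P$, and every list we examine is of the kind allowed in Section 5.1. A replacement keeps the same partner. Certificates lie between $\ln\xi-L^{O(1)}$ and 0, so at most $k(\ln(1/\xi)+L^{O(1)})$ moves are accepted.

*Some move is accepted while $e_{max}\ge e_0$.* Take $y$ and $l$ from Lemma 8(b). The block of $l$ contains a component of $P$. Let the candidate be the grid point nearest to that component.

After this move, the errors in the block are at most $\xi$, and all other errors are unchanged. By Lemma 8(b) and (7), the new list has
$$\bar{\mathcal E}(y)\le\ln e_l+R_l(y)-15T+1,$$
where $e_l$ is the old error and the final 1 allows for rounding $y$. Since $|R_l-R_\theta|\le1$, we get $\kappa\le\ln e_l-14T$.

Now $e_l\le4w$, and $\ln e_l$ exceeds the old certificate, if there is one, by at most 1. So the move is accepted. ▮

### 5.3 Recovering the high-dimensional parameters

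Matching components across several nearby projections is an idea of Kalai, Moitra and Valiant (2010).

*Proof of Theorem 2.* Let $G$ be an $n\times d$ real standard Gaussian matrix, with $d=\lceil C\ln k\rceil$. The argument of Lemma 6(b) shows that with probability $0.95$, for all $j$,
$$|G^T\mu_j|,\quad\|G^TA_j\|,\quad\|G^TA_jG-(\operatorname{tr}A_j)I\|\ \le B^4,$$
and $\|G\|\le nB$. It also shows that all pairwise differences of the $G^T\mu_j$, and of the $G^TA_jG$, keep at least half their original norms. For the latter, use the independent entries in positions $(1,2),(3,4),\dots$ instead of the diagonal.

For each pair of coordinates, append the two coordinate vectors to $G$ as columns, and divide by $B^5$ to get $\hat G$. Consider the mixture in $\mathbb R^{d+2}$ with weights $w_j$ and parameters
$$(\hat G^T\mu_j,\ I+\hat G^TA_j\hat G).$$
The trace condition ensures $\|\hat G^TA_j\hat G\|\le1/2$. So this mixture is $(B^{12}/3)$-regular, with crowding at most $q$.

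Its Hermite moments have the generating function
$$\mathbf E_{X\sim P}\exp\big(u^T\hat G^TX-|\hat Gu|^2/2\big).$$
Those of degree at most $D$ are thus expectations of explicit polynomials in $X$, of variance $(nBD)^{O(D)}$. By Chebyshev's inequality, the stated number of samples estimates all of them well enough to apply Lemma 9, with $B^{12}$ in place of $B$ and $e_0=\epsilon w_{min}/(10nB^{12})$.

The first $d$ coordinates are the same in every run, and they already separate the components. So the outputs of different runs can be matched. The appended coordinates then give every entry of every $\mu_j$ and $\Sigma_j$ within $\epsilon/2n$. ▮

## 6 Hard mixtures

The pigeonhole argument below is that of Regev and Vijayaraghavan (2017), who applied it to centers. Applied to covariances, it gives a much larger bound. Let $m_\alpha$ denote the expectation, under a given Gaussian, of the orthonormal Hermite polynomial of multi-index $\alpha$.

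**Lemma 10** Take $N^2$ Gaussians in $\mathbb R^m$, with $N>5$, each satisfying $\sum_\alpha2^{|\alpha|}m_\alpha^2\le8^m$. Put $D=\lfloor N^{1/(m+1)}\rfloor$. Then two different sets of $N$ of them have uniform mixtures within total variation $2\cdot8^{m/2}2^{-D/2}$.

*Proof.* Put $\eta=8^{m/2}2^{-D/2}$. Expand the density of each uniform mixture, relative to $\gamma$, in Hermite polynomials. The part of degree at least $D$ has norm at most $\eta$. The rest lies in a ball of radius $8^{m/2}$ and dimension at most $D^m$.

This ball is covered by $(3\cdot2^{D/2})^{D^m}\le5^N$ balls of radius $\eta$. There are at least $N^N$ sets, so two of them fall in the same small ball. Their relative densities differ by at most $4\eta$ in $L^2(\gamma)$. ▮

*Proof of Theorem 3.* Extra coordinates can be filled with standard noise, so it suffices to work in low dimension.

Suppose first that $q\ge B$. Put $m=\lceil7\sqrt{\ln q/\ln B}\rceil$ and $\Delta=(\ln q)/B\le1$. Consider the real symmetric $m\times m$ matrices $A$ of operator norm at most $1/4$.

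A random symmetric matrix with independent entries uniform in $[-1,1]$ has expected operator norm $O(\sqrt m)$. So our set contains half of a cube of side $1/(C\sqrt m)$. Comparing volumes, a maximal $\Delta$-separated subset has at least $(\sqrt m/C\Delta)^{m(m+1)/2}$ elements.

If $B\ge\ln^2q$ then $1/\Delta\ge\sqrt B$, and otherwise $\sqrt m\ge(\sqrt B/\ln B)^{1/4}$. Either way $\sqrt m/C\Delta\ge B^{1/10}$ for large $B$. So the subset has at least $q^2$ elements.

For $N(0,I+A)$ we have $\sum_\alpha2^{|\alpha|}m_\alpha^2=\det(I-4A^2)^{-1/2}\le8^m$. Apply Lemma 10 with $N=q$. Here
$$D\ge\tfrac12\exp\big(\sqrt{\ln q\ln B}/9\big)\ge\tfrac12L^{1/13},\qquad m\le8\ln L,$$
which gives the stated distance. Since $\|A\|$ and $|\operatorname{tr}A|$ are at most $m/4\le B$, both mixtures lie in $\mathcal M$ and meet the trace condition.

If $q<B$, then $L\le B^{\sqrt2}$. Apply Lemma 10 with $m=1$ and $N=\lfloor\sqrt B\rfloor$ to the Gaussians $N(j/B,1)$, for $1\le j\le N^2$. These have crowding 1 and $\sum_\alpha2^{|\alpha|}m_\alpha^2\le e^2$. Now $D\ge\tfrac12L^{1/6}$, which again suffices.

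In both cases one mixture has a component which the other lacks, and all the available components are at least $1/B$ apart. An estimate with $\epsilon<1/(2B)$ would tell the two mixtures apart. But the total variation between samples of size $M$ is at most $M$ times that between the mixtures. ▮

## 7 In future

We have found how the cost of learning a regular mixture grows with the number of components, their separation and their crowding. Three questions are left open.

1. The parameter $B$ bounds the radius of the mixture as well as its separation. Does Theorem 1 persist if only the eigenvalues and the separation are controlled, so that the Gaussians may form long overlapping chains? We have not been able to prove this, even in fixed dimension.

2. The trace condition is used only to keep the real projection of Section 5.3 bounded, and Theorem 1 does not need it. Can it be removed from Theorem 2 without enlarging $B$?

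3. For $B$ constant, rather than at least $\ln k$, we obtain only the upper bound for $B=\ln k$. Can its factor of $\sqrt{\ln\ln k}$ in the top exponent be removed?

## Literature cited

Ashtiani, H., Ben-David, S., Harvey, N., Liaw, C., Mehrabian, A. & Plan, Y. (2020) Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. *Journal of the ACM*, **67**(6).

Belkin, M. & Sinha, K. (2010) Polynomial learning of distribution families. *IEEE Symposium on Foundations of Computer Science*.

Caffarelli, L. & Cabré, X. (1995) *Fully Nonlinear Elliptic Equations.* American Mathematical Society.

Dasgupta, S. (1999) Learning mixtures of Gaussians. Part I: Theory. Report UCB/CSD-99-1047, University of California, Berkeley.

Janson, S. (1997) *Gaussian Hilbert Spaces.* Cambridge University Press.

Kalai, A., Moitra, A. & Valiant, G. (2010) Efficiently learning mixtures of two Gaussians. *ACM Symposium on Theory of Computing*.

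Minty, G. (1962) Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, **29**:341-346.

Moitra, A. & Valiant, G. (2010) Settling the polynomial learnability of mixtures of Gaussians. *IEEE Symposium on Foundations of Computer Science*.

Nguyen, H., Le, D., Rinaldo, A. & Ho, N. (2026) On the geometry of separation in finite Gaussian mixtures. arXiv:2606.16179.

Regev, O. & Vijayaraghavan, A. (2017) On learning mixtures of well-separated Gaussians. *IEEE Symposium on Foundations of Computer Science*.

*Separation-dependent minimax rates for finite location-scale Gaussian mixtures.* Preprint, arXiv:2612.46005.

Teicher, H. (1963) Identifiability of finite mixtures. *Annals of Mathematical Statistics*, **34**:1265-1269.
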